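\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\begin{frontmatter}

\title{On the Least Order in the Ensemble Variable of Stabilizing Gains for Continua of Hyperbolic PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how far the polynomial order $N_y$ of a static feedback gain in the ensemble variable $y$ can be reduced for continua of linear hyperbolic PDEs with smooth parameters. Suppose first that the speeds satisfy $\partial_y\lambda>0$ and that the boundary coupling $q$ is nonzero on the slowest channel. Then finite-time stabilization is possible with an order that does not depend on the in-domain couplings, although the backstepping kernel is in general not polynomial in $y$. The feedback needs only the actuated state and one weighted ensemble average, as functions of space. If, moreover, $\lambda$ is affine in $y$ at the uncontrolled boundary and $q$ is a polynomial of degree $d$, then $N_y=\max\{d,1\}$ suffices, and in the worst case no lower order gives finite-time stability. When the speeds do not depend on $y$, there is no such bound. For every $D\ge1$ we construct a system with $q=1$ and couplings of degree $D$ in the ensemble variables that no gain of order below $D$ stabilizes, even asymptotically, while order $D$ suffices. Finally, the gains obtained for ordered speeds stabilize the sampled $n+1$ systems at any prescribed rate when $n$ is large enough.
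\end{abstract}

\end{frontmatter}

\section{Introduction}

Backstepping stabilizes systems of $n+1$ linear hyperbolic PDEs \cite{DVK} and their continuum counterparts \cite{AK,HBnm} with boundary actuation. For large $n$, the continuum kernel can replace the $n+1$ exact kernels \cite{HBstab}, which makes the design cost independent of $n$. In exchange, the kernel depends on a third variable, the ensemble variable $y$. The present paper asks how much of this dependence a stabilizing controller needs.

The question arises from the work of Humaloja and Bekiaris-Liberis \cite{HB}, who extend the power series method of \cite{VCQK} to continuum kernels. They lower the number of unknown coefficients from $\mathcal O(N^3)$ to $\mathcal O(N_yN^2)$ by keeping only the powers of $y$ up to $N_y$. The kernel equations force $N_y\ge N_\theta-N_\lambda$, where $N_\theta$ and $N_\lambda$ are the degrees in $y$ of the coupling $\theta$ and the speed $\lambda$. Their experiments suggest that this order can be enough when $\lambda$ is constant in $y$, and they leave the choice of $N_y$ open when it is not \cite[Sect.~3.3]{HB}. A gain of order $N_y$ acts on only $N_y+1$ ensemble moments of the state, so the question also concerns what must be measured. Averaged measurements are used in \cite{HBmicro} to approximate continuum designs, and moments are used in \cite{NZL} for ensembles of ODEs. Observer-based designs \cite{HBobs} need few measurements, but they reconstruct the whole continuum state. We know of no earlier result on the least order of a static gain.

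Our main contribution is to determine this order in two cases, allowing all gains and not only approximations of the backstepping kernel. The outcome is the reverse of what the kernel equations suggest. If $\partial_y\lambda>0$ and $q(0)\ne0$, the order needed for finite-time stabilization is bounded in terms of $\lambda(0,\cdot)$ and $q$ alone. For affine $\lambda(0,\cdot)$ and $q$ of degree $d$, its worst-case value is exactly $\max\{d,1\}$. Thus, for constant nonzero $q$, two moments suffice however strong or complicated the couplings are. If $\lambda$ does not depend on $y$, then couplings of degree $D$ can require order $D$ even for asymptotic stability. In that case the order reduction of \cite{HB} cannot be improved in the worst case by any method of computing the gain.

The proofs use several known ideas. We parametrize solutions by their boundary trace, as in \cite{Li} and in the reduction to difference equations of \cite{AD}. We estimate moments in the spirit of velocity averaging \cite{GLPS}, and we invert Volterra operators of the dilation type studied in \cite{Vai}. The lower bound for equal speeds uses the elementary direction of Sarason's interpolation theorem \cite{Sar}. A related limit of stabilizability, for proportional boundary feedback of $2\times2$ systems, is given in \cite[Sect.~5.6]{BC}.

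Section~\ref{sec:sys} introduces the systems and the gains. Section~\ref{sec:up} gives sufficient orders and Section~\ref{sec:low} gives the lower bounds. Section~\ref{sec:ex} contains a closed-form example, Section~\ref{sec:n} treats large-scale systems, and Section~\ref{sec:conc} concludes.

\section{Continuum Systems and Reduced-Order Gains}\label{sec:sys}

For $x,y\in[0,1]$, consider
\begin{subequations}\label{eq:sys}
\begin{align}
u_t+\lambda(x,y)u_x&=S:=\int_0^1\sigma(x,y,\eta)u(t,x,\eta)\,d\eta+W(x,y)v(t,x),\\
v_t-\mu(x)v_x&=\Theta:=\int_0^1\theta(x,y)u(t,x,y)\,dy,\\
u(t,0,y)&=q(y)v(t,0),\qquad v(t,1)=U(t),
\end{align}
\end{subequations}
on the state space $L^2((0,1)^2)\times L^2(0,1)$. The following is assumed throughout.

\begin{assumption}\label{as:reg}
The parameters are real, with $\lambda,q\in C^\infty$ and $\mu,\sigma,W,\theta\in C^1$ on their closed domains, and $\lambda,\mu>0$.
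\end{assumption}

We consider static feedback laws
\begin{equation}\label{eq:fb}
U=K(u,v):=\int_0^1\left[\int_0^1\kappa(\xi,y)u(t,\xi,y)\,dy+\bar\kappa(\xi)v(t,\xi)\right]d\xi,
\end{equation}
with real, square integrable gains $\kappa,\bar\kappa$. The gain has \emph{weights} $w_0,\dots,w_L$ if
\begin{equation}\label{eq:wt}
\kappa(\xi,y)=\sum_{j=0}^L\kappa_j(\xi)w_j(y),\qquad \kappa_j\in L^2(0,1).
\end{equation}
Then \eqref{eq:fb} depends on $u$ only through the moments $\int_0^1w_j(y)u(t,\xi,y)\,dy$. The gain has \emph{order} $N_y$ if the weights are polynomials of degree at most $N_y$.

The input of \eqref{eq:sys} is admissible and $K$ is bounded, so the closed loop generates a $C_0$-semigroup \cite{HBstab}, \cite[Sect.~5.5]{TW}. We call a solution \emph{classical} if it starts in the domain of the generator. The closed loop is \emph{finite-time stable} if the semigroup vanishes after some time, in which case it is exponentially stable at every rate.

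By \cite[Thms~1 and~3]{AK}, the choice $\kappa=k(1,\cdot,\cdot)$, $\bar\kappa=\bar k(1,\cdot)$ is exponentially stabilizing, where, for $0\le\xi\le x\le1$,
\begin{subequations}\label{eq:ker}
\begin{align}
\mu(x)k_x-\partial_\xi\big(\lambda(\xi,y)k\big)&=\theta(\xi,y)\bar k+\int_0^1\sigma(\xi,\eta,y)k(x,\xi,\eta)\,d\eta,\label{eq:kera}\\
\mu(x)\bar k_x+\partial_\xi\big(\mu(\xi)\bar k\big)&=\int_0^1W(\xi,y)k(x,\xi,y)\,dy,\\
k(x,x,y)&=-\frac{\theta(x,y)}{\lambda(x,y)+\mu(x)},\label{eq:kerc}\\
\mu(0)\bar k(x,0)&=\int_0^1q(y)\lambda(0,y)k(x,0,y)\,dy.
\end{align}
\end{subequations}
When $\lambda$ varies with $y$, this gain usually has no finite order. For instance, $\lambda=1+y$ and $\mu=\theta=1$ give $k(1,1,y)=-1/(2+y)$.

\section{Order Reduction for Strictly Ordered Speeds}\label{sec:up}

In this section we show that a few moments carry all the information that the controller needs, under the following condition.

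\begin{assumption}\label{as:ord}
$\partial_y\lambda>0$ on $[0,1]^2$, and $q(0)\neq0$.
\end{assumption}

Define
\[
\tau(x,y)=\int_0^x\frac{dz}{\lambda(z,y)},\qquad \phi(x)=\int_0^x\frac{dz}{\mu(z)},\qquad I_x=[-\tau(x,0),\phi(x)],
\]
and let $T_u=\tau(1,0)$, $T_v=\phi(1)$. The positive constants $c,C$ depend only on the parameters and the weights, and may change from line to line.

\subsection{Representation of Solutions by Their Boundary Trace}

Integrating \eqref{eq:sys} along characteristics from $x=0$, with $f(t)=v(t,0)$, gives
\begin{subequations}\label{eq:int}
\begin{align}
u(t,x,y)&=q(y)f(t-\tau(x,y))+\int_0^x\frac{S(t-\tau(x,y)+\tau(z,y),z,y)}{\lambda(z,y)}\,dz,\\
v(t,x)&=f(t+\phi(x))-\int_0^x\frac{\Theta(t+\phi(x)-\phi(z),z)}{\mu(z)}\,dz.\label{eq:intb}
\end{align}
\end{subequations}
We abbreviate this as $(u,v)=(u^{(0)},v^{(0)})+\mathcal V(u,v)$.

\begin{lemma}\label{lem:rep}
Let Assumption~\ref{as:ord} hold. For $f\in C(\mathbb R)$, equations \eqref{eq:int} have a unique continuous solution $Rf=\sum_{j\ge0}\mathcal V^j(u^{(0)},v^{(0)})$. Its value at $(t,x)$ depends only on $f|_{t+I_x}$ and is bounded by $C\max_{t+I_x}|f|$. The map $R$ commutes with time shifts. For $f\in C^1$, it commutes with $\partial_t$, and $Rf$ is $C^1$ in $(t,x)$ and solves the PDEs in \eqref{eq:sys}. Every classical closed-loop solution equals $Rf$ for $t\ge T_u$, where $f=v(\cdot,0)$.
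\end{lemma}

\begin{proof}
Since $y=0$ is the slowest channel, every point $(t',z)$ at which $S$ or $\Theta$ is evaluated in \eqref{eq:int} satisfies
\begin{equation}\label{eq:nest}
t'+I_z\subset t+I_x.
\end{equation}
Hence the $j$th term of the series is at most $C(Cx)^j(j!)^{-1}\max_{t+I_x}|f|$. The same bound applies to $f'$, and differentiability in $x$ then follows from \eqref{eq:int}.

A classical solution is continuous in $(t,x)$ with values in $L^2(0,1)\times\mathbb R$, and satisfies \eqref{eq:int} for almost every $y$ when $t\ge\tau(x,0)$. Fix $t\ge T_u$. Let $e(x)$ be the largest norm of its difference from $Rf$ over the points $(t',x)$ with $t'+I_x\subset t+I_1$. The sources $S,\Theta$ are bounded pointwise in $y$ by a multiple of that norm, so \eqref{eq:nest} gives $e(x)\le C\int_0^xe(z)\,dz$. Thus $e=0$. The same argument gives uniqueness.
\end{proof}

\subsection{A Criterion for Finite-Time Stabilization}

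To a weight $w$ we associate the entire function
\begin{equation}\label{eq:M}
M_w(p)=\int_0^1w(y)q(y)\lambda(0,y)^{-p}\,dy,\qquad p\in\mathbb C.
\end{equation}
It does not involve $\sigma$, $W$, $\theta$, or $\mu$.

\begin{theorem}\label{thm:crit}
Let Assumption~\ref{as:ord} hold. Let $w_0,\dots,w_L\in C^\infty([0,1])$ be real, with $w_0(0)\ne0$ and $w_0(1)=0$. Suppose that $M_{w_0},\dots,M_{w_L}$ have no common zero in $\operatorname{Re}p\ge-\frac12$. Then there is a gain with these weights such that
\begin{equation}\label{eq:id}
v(t,1)-K(u,v)(t)=f(t+T_v)\quad\text{whenever }(u,v)=Rf,\ f\in C(\mathbb R).
\end{equation}
With this gain, every closed-loop solution vanishes for $t\ge2T_u+T_v$.
\end{theorem}

The idea is that a moment at position $x$ averages past values of $f$ over a range of delays, and that this averaging can be inverted with the loss of one derivative. Fix $f\in C(\mathbb R)$ and $(u,v)=Rf$, and define
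\begin{gather*}
b(r)=\frac1r\int_0^rf(-s)\,ds,\qquad
\Gamma(x)^2=\int_0^{\phi(x)}f^2+\int_0^{\tau(x,0)}b^2,\\
P_w(x)=\int_0^1w(y)q(y)f(-\tau(x,y))\,dy.
\end{gather*}
Thus $\Gamma$ measures the future of $f$ in $L^2$, and its past after one integration. The next two lemmas show that the couplings are of lower order in this norm, and that the uncoupled moments $P_w$ control $b$. They are proved in \ref{app:avg} and \ref{app:inv}.

\begin{lemma}\label{lem:avg}
Under Assumption~\ref{as:ord}, for $w\in C^1([0,1])$ and $0<x\le1$,
\[
|v(0,x)-f(\phi(x))|+\left|\int_0^1w(y)u(0,x,y)\,dy-P_w(x)\right|\le C\,\Gamma(x).
\]
\end{lemma}

\begin{lemma}\label{lem:inv}
Under the conditions of Theorem~\ref{thm:crit}, for $0<X\le1$,
\[
\int_0^{\tau(X,0)}b^2\le C\sum_{j=0}^L\int_0^XP_{w_j}(x)^2\,dx+C\int_0^X\Gamma(x)^2\,dx,
\]
with $C$ independent of $X$ and $f$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:crit}]
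Let $m_j(x)=\int_0^1w_j(y)u(0,x,y)\,dy$ and
\[
Yf=(v(0,\cdot),m_0,\dots,m_L)\in L^2(0,1)^{L+2}.
\]
Lemmas~\ref{lem:avg} and~\ref{lem:inv} give
\[
\Gamma(X)^2\le C\|Yf\|^2+C\int_0^X\Gamma(x)^2\,dx,\qquad 0<X\le1.
\]
By Gr\"onwall's inequality, $\Gamma(1)\le C\|Yf\|$. Lemma~\ref{lem:avg} at $x=1$ then yields
\[
|v(0,1)-f(T_v)|\le C\|Yf\|.
\]
So $Yf\mapsto v(0,1)-f(T_v)$ is a well-defined, bounded linear functional on the range of $Y$. The Riesz theorem represents it by functions $\bar\kappa,\kappa_0,\dots,\kappa_L\in L^2(0,1)$. This is \eqref{eq:id} at $t=0$, and shift invariance gives it for all $t$.

Consider a classical closed-loop solution. By Lemma~\ref{lem:rep} and \eqref{eq:id}, the boundary condition $v(t,1)=K(u,v)(t)$ says that $f(t+T_v)=0$ for $t\ge T_u$. Hence $f$ vanishes on $t+I_1$ when $t\ge2T_u+T_v$, and so does the state at time $t$. Classical initial states are dense, which completes the proof.
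\end{proof}

\subsection{Orders That Do Not Depend on the Couplings}

\begin{theorem}\label{thm:ord}
Let Assumption~\ref{as:ord} hold. For all $\mu,\sigma,W,\theta$, the conclusions of Theorem~\ref{thm:crit} hold in each of the following cases.
\begin{enumerate}
\item[(i)] The only weight is $(1-y)^\nu$, where $\nu$ is any integer above a threshold that depends only on $\lambda(0,\cdot)$ and $q$.
\item[(ii)] The function $\lambda(0,\cdot)$ is affine, $q$ is a polynomial of degree $d$, and the weights span the polynomials of degree at most $N_y=\max\{d,1\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Substitute $t=\ln(\lambda(0,y)/\lambda(0,0))\in[0,t_1]$. Let $Q(t)=q(y(t))y'(t)$, $\alpha=y'(0)$, and $\psi=Q\,(1-y)^\nu$. Then $Q(0)\ne0$, and for $w=(1-y)^\nu$ an integration by parts gives
\[
(p+\alpha\nu)\lambda(0,0)^pM_w(p)=Q(0)+\int_0^{t_1}(\psi'+\alpha\nu\psi)e^{-pt}\,dt.
\]
Since $\alpha(1-y)-y'=\mathcal O(y)$, we have $|\psi'+\alpha\nu\psi|\le C(1+\nu y)(1-y)^{\nu-1}$, with $C$ independent of $\nu$. The last integral is therefore $\mathcal O(1/\nu)$, uniformly in $\operatorname{Re}p\ge-\frac12$. For large $\nu$, the function $M_w$ has no zero there.

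(ii) As $N_y\ge1$, we may take $w_0=1-y$. Put $\ell=\lambda(0,y)\in[\ell_0,\ell_1]$, write $q(y)=Q(\ell)=\sum_{i=0}^dQ_i\ell^i$, and let
\[
M(p)=\int_{\ell_0}^{\ell_1}Q(\ell)\ell^{-p}\,d\ell.
\]
A common zero $p_0$ satisfies $M(p_0-j)=0$ for $j=0,\dots,N_y$. If $p_0$ is real, then $N_y\ge d$ gives $\int Q^2\ell^{-p_0}d\ell=0$, which is impossible.

Suppose that $p_0$ is not real. Direct integration gives
\[
Z(p):=M(p)\prod_{i=0}^d(i+1-p)=\ell_1^{-p}B_1(p)-\ell_0^{-p}B_0(p),
\]
where, for $\iota=0,1$,
\[
B_\iota(p)=\sum_{i=0}^dQ_i\,\ell_\iota^{\,i+1}\prod_{0\le j\le d,\ j\ne i}(j+1-p).
\]
These polynomials have degree at most $d$. They are nonzero, as one sees at $p=d+1$. Therefore
\[
G(p)=\ell_1B_1(p-1)B_0(p)-\ell_0B_0(p-1)B_1(p)
\]
has degree at most $2d$, and its leading coefficient is $\ell_1-\ell_0$ times those of $B_0$ and $B_1$. In particular $G\not\equiv0$.

Moreover, $G(p)=0$ whenever $Z(p)=Z(p-1)=0$. The function $Z$ vanishes at $1,\dots,d+1$, at $p_0,\dots,p_0-N_y$, and, since $Q$ is real, at the conjugates of the latter points. So $G$ has at least $d+2N_y$ distinct zeros. This exceeds $2d$, a contradiction.
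\end{proof}

\begin{remark}
The gains in Theorem~\ref{thm:ord} need not be close to the backstepping gain. This is why the bound $N_y\ge N_\theta-N_\lambda$ of \cite{HB}, which comes from \eqref{eq:kerc}, does not apply to them. The couplings affect the functions $\kappa_j(\xi)$ and $\bar\kappa(\xi)$, but not the weights.
\end{remark}

\section{Lower Bounds on the Order}\label{sec:low}

In this section we show that the order in Theorem~\ref{thm:ord}(ii) is optimal, and that the dependence of $\lambda$ on $y$ cannot be dropped. For $s\in\mathbb C$, let $e^{st}(u_s,v_s)$ solve the PDEs and the boundary condition at $x=0$ in \eqref{eq:sys}, with $v_s(0)=1$. Every zero of
\begin{equation}\label{eq:Delta}
\Delta(s)=v_s(1)-K(u_s,v_s)
\end{equation}
is an eigenvalue of the closed loop.

\subsection{Strictly Ordered Speeds}

For speeds that are constant in $x$, the condition on the zeros in Theorem~\ref{thm:crit} is necessary, apart from the boundary line of the half-plane.

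\begin{proposition}\label{prop:nec}
Let Assumption~\ref{as:ord} hold, with $\lambda$ and $\mu$ independent of $x$. Suppose that $M_{w_0},\dots,M_{w_L}$ have a common zero $p$ with $\operatorname{Re}p>-\frac12$. Then, for $\sigma=W=0$ and a suitable polynomial $\theta$, no gain with these weights makes the closed loop finite-time stable.
\end{proposition}

\begin{proof}
Let $\theta=\varepsilon\theta_0$. By \eqref{eq:int}, $u(0,x,y)=q(y)f(-x/\lambda(y))$ and $v(0,x)=f(x/\mu)-\varepsilon(Af)(x)$, where
\[
(Af)(x)=\frac1\mu\int_0^1\!\!\int_0^x\theta_0(z,y)q(y)f\left(\frac{x-z}\mu-\frac z{\lambda(y)}\right)dz\,dy.
\]
A change of variable in $z$ gives $\sup_x|(Af)(x)|\le C\|f\|_{L^2(I_1)}$. For any gain, therefore,
\[
\Lambda f:=-\varepsilon(Af)(1)-K(u,v)(0)=\int_{I_1}h(t)f(t)\,dt
\]
for some $h\in L^2(I_1)$, and $\Delta(s)=e^{sT_v}+\int_{I_1}h(t)e^{st}dt$.

A finite-time stable closed loop has no eigenvalues. Then $\Delta$ is a zero-free entire function of exponential type, so it has the form $e^{\alpha s+\beta}$. As $e^{-sT_v}\Delta(s)\to1$ for $s\to+\infty$, it equals $e^{sT_v}$, and $h=0$. It thus suffices to find $\theta$ and a complex-valued $f\in L^2(I_1)$ such that $\Lambda f\ne0$ for every gain with the given weights.

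Let $f_-(t)=|t|^p$ for $t<0$ and $f_-(t)=0$ for $t\ge0$. This function is in $L^2(I_1)$. The number $(Af_-)(1)$ is the integral of $\theta_0$ against a nonzero square integrable function of $(z,y)$. So we can choose a real polynomial $\theta_0$ with $(Af_-)(1)\ne0$. For small $\varepsilon$, the equation
\[
f_+(x/\mu)=\varepsilon\big(A(f_-+f_+)\big)(x),\qquad 0<x<1,
\]
has a solution $f_+$ supported in $[0,T_v]$, with $\|f_+\|_{L^2}=\mathcal O(\varepsilon)$. For $f=f_-+f_+$ we have $v(0,\cdot)=0$, and the moments are $x^pM_{w_j}(p)=0$. Hence $K(u,v)(0)=0$ for every gain with these weights, and
\[
\Lambda f=-\varepsilon(Af_-)(1)+\mathcal O(\varepsilon^2)\ne0
\]
for small $\varepsilon\ne0$.
\end{proof}

\begin{corollary}\label{cor:sharp}
Fix $d\ge0$. Consider all systems satisfying Assumption~\ref{as:ord} in which $\lambda(0,\cdot)$ is affine and $q$ is a polynomial of degree $d$. The least order that permits finite-time stabilization of each of them is $\max\{d,1\}$. The lower bound is attained with polynomial parameters.
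\end{corollary}

\begin{proof}
Sufficiency is Theorem~\ref{thm:ord}(ii). For necessity, take $\mu=1$ and $\lambda=1+y$. If $d\ge1$, let $q$ be the Legendre polynomial of degree $d$ on $[0,1]$, so that $q(0)\ne0$. Then $M_w(0)=0$ for every polynomial $w$ of degree below $d$. If $d=0$, let $q=1$. The constant weight gives $M_1(p)=(2^{1-p}-1)/(1-p)$, which vanishes at $p=1+2\pi\mathrm i/\ln2$. Proposition~\ref{prop:nec} applies in both cases.
\end{proof}

\subsection{Speeds That Do Not Depend on $y$}

Here the obstruction is stronger, since it excludes even asymptotic stability.

\begin{theorem}\label{thm:equal}
Let $D\ge1$. Consider the systems in which $\lambda$ does not depend on $y$, and $\theta,\sigma$ are polynomials of degree at most $D$ in each ensemble variable, with coefficients depending on $x$.
\begin{enumerate}
\item[(i)] Each such system is exponentially stabilized by a gain of order $D$.
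\item[(ii)] There is such a system, with $C^\infty$ parameters, $\lambda=\mu=q=1$, and $W=0$, for which every gain of order $D-1$ leaves a closed-loop eigenvalue in $\operatorname{Re}s\ge0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $w$ be orthogonal to the polynomials of degree at most $D$. By \eqref{eq:kera} and \eqref{eq:kerc}, the function $\int_0^1k(x,\xi,y)w(y)\,dy$ solves a homogeneous transport equation with zero data on $\xi=x$. It therefore vanishes, and the backstepping gain has order $D$.

(ii) Let $P$ be the Legendre polynomial of degree $D$ on $[0,1]$, normalized by $\int_0^1P^2=1$. Choose $a\in C^\infty$ supported in $[0,\frac12]$, with $\int a=\frac\pi2$. Choose $\vartheta\in C^\infty$ equal to $0$ on $[0,\frac12]$ and to $14$ on $[\frac34,1]$. Set
\begin{equation}\label{eq:bad}
\sigma(x,y,\eta)=a(x)\big(P(y)-P(\eta)\big),\qquad\theta(x,y)=\vartheta(x)P(y).
\end{equation}
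With $\Phi(x)=\int_0^xa$, substitution in \eqref{eq:sys} shows that
\begin{align*}
u_s(x,y)&=e^{-sx}\big(\cos\Phi(x)+P(y)\sin\Phi(x)\big),\\
v_s(x)&=e^{sx}-\int_0^x\vartheta(z)e^{s(x-2z)}\,dz.
\end{align*}
So $\sigma$ rotates the state into the direction $P$, which a gain of order $D-1$ does not see.

Fix such a gain. Let $\kappa_*(\xi)=\int_0^1\kappa(\xi,y)\,dy$, and let $\varpi$ be the measure $\delta_1-\bar\kappa(\xi)\,d\xi$ on $[0,1]$. Then
\begin{equation}\label{eq:Dh}
\Delta(s)=\int v_s\,d\varpi-\int_0^{1/2}\kappa_*(\xi)\cos\Phi(\xi)\,e^{-s\xi}\,d\xi=e^s+\int_{-1}^1h(t)e^{st}\,dt,
\end{equation}
with a real $h\in L^2(-1,1)$. The term containing $\vartheta$ contributes
\[
-\frac12\int_{[|t|,1]}\vartheta\left(\frac{x-t}2\right)d\varpi(x)
\]
to $h(t)$. For $t>0$ this is zero, so that $h(t)=-\bar\kappa(t)$. For $t\le-\frac34$ it is the only contribution, and the integrand equals $14$. Hence
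\begin{equation}\label{eq:ends}
h(r-1)=-7\left(1+\int_{1-r}^1h(t)\,dt\right),\qquad 0<r<\tfrac14.
\end{equation}

Let $H=\delta_0+h(1-r)\,dr$ and $\tilde H=h(r-1)\,dr+\delta_2$, as measures on $[0,2]$. Their Laplace transforms are $e^{-s}\Delta(s)$ and $e^{-s}\Delta(-s)$, which have equal moduli on the imaginary axis. Relation \eqref{eq:ends} says that $\tilde H=-7\,(1*H)$ on $[0,\frac14]$, where $*$ is convolution on $[0,\infty)$.

Suppose that $\Delta$ has no zero in $\operatorname{Re}s\ge0$. By the Riemann--Lebesgue lemma, $e^{-s}\Delta(s)\to1$ as $|s|\to\infty$ in that half-plane, so its reciprocal is bounded and analytic there. Let $\chi$ be the indicator function of $[0,\frac14]$. By the Paley--Wiener theorem, there is $\psi\in L^2(0,\infty)$ with $H*\psi=\chi$. Plancherel's theorem gives
\[
\|\tilde H*\psi\|_{L^2}^2=\|H*\psi\|_{L^2}^2=\tfrac14.
\]
On $[0,\frac14]$, however, $\tilde H*\psi=-7\,(1*\chi)=-7r$. Thus
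\[
\|\tilde H*\psi\|_{L^2}^2\ge\int_0^{1/4}49r^2\,dr=\tfrac{49}{192}>\tfrac14,
\]
which is a contradiction.
\end{proof}

\begin{remark}
Keep the couplings \eqref{eq:bad} and replace $\lambda=1$ by $\lambda=1+\varepsilon y$. For every $\varepsilon>0$ and every $D$, Theorem~\ref{thm:ord}(ii) gives finite-time stabilization with order one. An arbitrarily small spread of the speeds thus lowers the required order from $D$ to at most one. The size of the gain is not claimed to be uniform in $\varepsilon$.
\end{remark}

\begin{remark}
If $q$ may have degree $D$, the lower bound also holds with polynomial parameters, which are covered by the analytic setting of \cite{HB}. Take $\lambda=\mu=1$, $\sigma=W=0$, $q=P$, and $\theta=4P$. Then \eqref{eq:Dh} holds with $\vartheta\equiv4$ and without the $\kappa_*$ term. Let $\varpi'$ be the image of $\varpi$ under $x\mapsto1-x$. On $[0,1)$ we have $H=\varpi'-2\,(1*\varpi')$ and $\tilde H=-2\,(1*\varpi')$, so $\tilde H=-2e^{2r}*H$. Taking for $\chi$ the indicator function of $[0,1]$ gives the contradiction $1\ge\int_0^1(e^{2r}-1)^2dr\ge\frac43$.
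\end{remark}

\section{An Explicit Reduced-Order Gain}\label{sec:ex}

Let $\mu=q=1$, $\lambda=1+y$, and $\sigma=W=0$. Take any $\Omega\in C^\infty([1,2])$ with $\Omega(1)=\Omega(2)=0$, extend it by zero, and set
\[
\theta=\frac{1+\lambda}{\lambda}\,\Omega'(\lambda).
\]
The solution to \eqref{eq:ker} is $k=-\Omega'(\lambda)/\lambda$, $\bar k=0$, which can have arbitrarily high degree in $y$ or fail to be a polynomial. Nevertheless, \eqref{eq:id} holds for the gain of order one given by $\bar\kappa=0$ and
\begin{equation}\label{eq:exg}
\kappa(\xi,y)=(1-3y)\,\Omega(1/\xi)-\frac{1-y}{\xi}\,\Omega'(1/\xi).
\end{equation}

To verify this, integrate \eqref{eq:intb} in $z$ and then by parts in $\lambda$ to get
\[
v(0,1)-f(1)=-\int_{1/2}^1\Omega(1/r)f(-r)\,dr.
\]
On the other hand,
\[
\lambda\,\kappa(\lambda r,y)=\partial_\lambda\left[\lambda^2(2-\lambda)\,\Omega\left(\frac1{\lambda r}\right)\right].
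\]
The substitution $\xi=\lambda r$ in \eqref{eq:fb} therefore gives the same value for $K(u,v)(0)$. So \eqref{eq:exg} brings every solution to zero by time $3$. The open loop is unstable if $\int_1^2\Omega(\lambda)\lambda^{-2}d\lambda>1$, because then $v_s(1)$ is negative at $s=0$ and positive for large real $s$. Note that $\Omega$ enters the backstepping gain through $y$, but enters \eqref{eq:exg} through $\xi$.

\section{Application to Stabilization of Large-Scale Systems}\label{sec:n}

The $n+1$ system associated with \eqref{eq:sys} is obtained by sampling the parameters at $y,\eta\in\{1/n,\dots,1\}$ and replacing the ensemble integrals by averages \cite{HB}. We apply to it the feedback
\begin{equation}\label{eq:fbn}
U(t)=\int_0^1\left[\frac1n\sum_{i=1}^n\kappa(\xi,i/n)u^i(t,\xi)+\bar\kappa(\xi)v(t,\xi)\right]d\xi.
\end{equation}
The result \cite[Thm~4.1]{HBstab} does not cover our gains, since it relies on their being close to the exact kernels.

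\begin{theorem}\label{thm:n}
Let the conditions of Theorem~\ref{thm:crit} hold, and let $\bar\kappa,\kappa_0,\dots,\kappa_L$ satisfy \eqref{eq:id}. For every $\omega>0$ there are $n_0$ and $\varepsilon>0$ such that, for $n\ge n_0$, the feedback \eqref{eq:fbn} exponentially stabilizes the $n+1$ system with decay rate $\omega$. This remains true if each of $\bar\kappa,\kappa_0,\dots,\kappa_L$ is changed by at most $\varepsilon$ in $L^2(0,1)$.
\end{theorem}

\begin{proof}
View the $n+1$ system as \eqref{eq:sys}, with $y$ and $\eta$ replaced by $\lceil ny\rceil/n$ and $\lceil n\eta\rceil/n$ in the parameters and weights. Relation \eqref{eq:nest} still holds. So Lemma~\ref{lem:rep} applies to each channel, with a solution map $R_n$ and constants independent of $n$. Let $K_n$ denote the functional \eqref{eq:fbn}, and define on $C(I_1)$
\[
\Lambda_nf=v(0,1)-f(T_v)-K_n(u,v)(0),\qquad(u,v)=R_nf.
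\]
We first show that $\|\Lambda_n\|\to0$. Extend $f$ to $\mathbb R$ without increasing its supremum norm.

If $f$ and $f'$ are bounded and continuous, then $Rf$ is bounded and Lipschitz in $t$. The coefficients and time arguments in \eqref{eq:int} change by $\mathcal O(1/n)$ under sampling. Gr\"onwall's inequality gives $\|R_nf-Rf\|_\infty\le C\|f\|_{C^1}/n$, and \eqref{eq:id} then gives
\begin{equation}\label{eq:n1}
|\Lambda_nf|\le C\|f\|_{C^1}/n.
\end{equation}

Next, let $f$ have a bounded primitive $g$. Put $(\tilde u,\tilde v)=R_ng$, with sources $\tilde S,\tilde\Theta$. These functions are bounded by $C\|g\|_\infty$, and
\[
u=\tilde u_t=-\lambda\tilde u_x+\tilde S,\qquad v=\tilde v_t=\mu\tilde v_x+\tilde\Theta.
\]
If the gains are $C^1$ in $\xi$, an integration by parts bounds $K_n(u,v)$ by a multiple of $\|g\|_\infty$. Along the curve $z\mapsto(T_v-\phi(z),z)$ we have
\[
\frac{d\tilde u}{dz}=-\left(\frac1\mu+\frac1\lambda\right)u+\frac{\tilde S}\lambda.
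\]
So an integration by parts in \eqref{eq:intb} bounds $v(0,1)-f(T_v)$ by $C\|g\|_\infty$ as well. Approximating the gains in $L^2$ by $C^1$ functions, we obtain, for every $\gamma>0$ and uniformly in $n$,
\begin{equation}\label{eq:n2}
|\Lambda_nf|\le\gamma\|f\|_\infty+C_\gamma\|g\|_\infty.
\end{equation}

For a bounded continuous $f$ and $0<\delta<1$, let $f_\delta=\delta^{-1}\int_0^\delta f(\cdot+s)\,ds$. Then $\|f_\delta\|_{C^1}\le3\|f\|_\infty/\delta$, and $f-f_\delta$ has a primitive bounded by $\delta\|f\|_\infty$. By \eqref{eq:n1} and \eqref{eq:n2},
\[
\|\Lambda_n\|\le C/(n\delta)+2\gamma+C_\gamma\delta.
\]
Choosing $\gamma$, $\delta$, and $n$ in this order proves that $\|\Lambda_n\|\to0$. Changing the gains by $\varepsilon$ changes $\|\Lambda_n\|$ by at most $C\varepsilon$. We can thus ensure that $\|\Lambda_n\|\le\frac12e^{-\omega T}$, where $T=T_u+T_v$.

Now let $\mathbf z=(u,v)$ be a classical closed-loop solution. Its trace satisfies $f(t+T_v)=-\Lambda_nf(t+\cdot)$ for $t\ge T_u$. Since $\Lambda_n$ is a measure on $I_1$, Minkowski's inequality gives
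\[
\|e^{\omega t}f\|_{L^2(T,T')}\le\tfrac12\|e^{\omega t}f\|_{L^2(0,T')}\qquad\text{for all }T'>T.
\]
The identity
\[
\frac{d}{dt}\int_0^1\frac{v^2}\mu\,dx=U^2-f^2+2\int_0^1\frac{v\Theta}\mu\,dx
\]
gives $\|f\|_{L^2(0,T)}\le C\|\mathbf z(0)\|$. Hence $\|e^{\omega t}f\|_{L^2(0,\infty)}\le C_\omega\|\mathbf z(0)\|$.

By Lemma~\ref{lem:rep}, for $t\ge T_u$ each value of the state is the integral of $f(t+\cdot)$ against a measure on $I_1$, independent of $t$, with total variation at most $C$. Consequently
\[
\int_0^\infty e^{2\omega t}\|\mathbf z(t)\|^2dt\le C_\omega\|\mathbf z(0)\|^2,
\]
and this extends to all initial states by density. Datko's theorem \cite{Dat} states that a $C_0$-semigroup on a Hilbert space with square integrable orbits is exponentially stable. Applying it to the closed-loop semigroup multiplied by $e^{\omega t}$ proves the claim.
\end{proof}

In particular, the gains can be taken to be polynomials in $\xi$, of a degree $N$ that depends on the system and on $\omega$, but not on $n$. With the single weight of Theorem~\ref{thm:ord}(i), the controller then has $2(N+1)$ coefficients.

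\section{Conclusions and Future Work}\label{sec:conc}

We determined the worst-case order in $y$ of a static gain for two classes of continua. When $\partial_y\lambda>0$, $q(0)\ne0$, $\lambda(0,\cdot)$ is affine, and $q$ has degree $d$, the order needed for finite-time stabilization is $\max\{d,1\}$, whatever the couplings. When $\lambda$ does not depend on $y$ and the couplings have degree $D\ge1$, the order needed for exponential stabilization is $D$.

Several questions remain. For ordered speeds, our lower bound concerns finite-time stability only, and a smaller order may suffice for exponential stability. The case $q(0)=0$ is not covered. Finally, outside Section~\ref{sec:ex} the gains are obtained by a duality argument. We have not bounded the degree in $\xi$ needed for a given decay rate, nor the number of operations needed to compute them.

\appendix

\section{Proof of Lemma~\ref{lem:avg}}\label{app:avg}

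Let $g(t)=\int_0^tf$ and
\[
E(t,x)=|g(t+\phi(x))|+x^{-1/2}\|g\|_{L^2(t+I_x)}.
\]
We have $g(-r)=-rb(r)$ and $|g(r)|\le r^{1/2}\|f\|_{L^2(0,r)}$ for $r>0$, so $E(0,x)\le C\Gamma(x)$. Write $(u^{(j)},v^{(j)})=\mathcal V^j(u^{(0)},v^{(0)})$. It suffices to bound the sums over $j\ge1$ of $|v^{(j)}|$ and $|\int wu^{(j)}dy|$ by $CE(t,x)$. Fix $(t,x)$ and write $\|g\|=\|g\|_{L^2(t+I_x)}$. By \eqref{eq:nest}, all arguments of $f$ and $g$ below lie in $t+I_x$.

\emph{Step 1: two elementary estimates.} Let $\delta(y)=\tau(z_2,y)-\tau(z_1,y)$, with $l=z_2-z_1>0$. Assumption~\ref{as:ord} gives $-\delta'\ge cl$ and $|\delta''|\le Cl$. Suppose that $t'-\delta([0,1])\subset t+I_x$. A change of variable and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:A1}
\int_0^1|g(t'-\delta(y))|\,dy\le Cl^{-1/2}\|g\|.
\end{equation}
For $a\in C^1([0,1])$, an integration by parts gives
\begin{multline}\label{eq:A2}
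\left|\int_0^1a(y)f(t'-\delta(y))\,dy\right|\\
\le\frac{C\|a\|_{C^1}}{l}\left(|g(t'-\delta(0))|+|g(t'-\delta(1))|+\int_0^1|g(t'-\delta(y))|\,dy\right).
\end{multline}

\emph{Step 2: the first iterate.} We claim that
\begin{equation}\label{eq:A3}
|v^{(1)}(t,x)|\le CE(t,x),\qquad\left|\int_0^1wu^{(1)}(t,x,y)\,dy\right|\le C\|w\|_{C^1}E(t,x).
\end{equation}
Both $v^{(1)}$ and the part of $\int wu^{(1)}dy$ containing $W$ have the form $\int_0^1\int_0^xa(z,y)f(\zeta)\,dz\,dy$, with $a\in C^1$ and, respectively,
\[
\zeta=t+\phi(x)-\phi(z)-\tau(z,y),\qquad\zeta=t-\tau(x,y)+\tau(z,y)+\phi(z).
\]
In both cases $|\zeta_z|=1/\mu+1/\lambda$, and the values of $\zeta$ at the two ends are $t+\phi(x)$ and $t-\tau(x,y)$. Integrating by parts in $z$ bounds these terms by
\[
C\left(|g(t+\phi(x))|+\int_0^1|g(t-\tau(x,y))|\,dy+\|g\|_{L^1(t+I_x)}\right),
\]
which is at most $CE(t,x)$ by \eqref{eq:A1}.

The part containing $\sigma$ is
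\[
\int_0^x\!\!\int_0^1\!\!\int_0^1\frac{w(y)\sigma(z,y,\eta)q(\eta)}{\lambda(z,y)}f\big(t-\tau(z,\eta)-\tau(x,y)+\tau(z,y)\big)\,d\eta\,dy\,dz.
\]
For $z\ge x/2$, apply \eqref{eq:A2} in $\eta$ and then \eqref{eq:A1} in $y$. The inner double integral is at most $Cx^{-1}(x-z)^{-1/2}\|g\|$. For $z\le x/2$, apply \eqref{eq:A2} in $y$ and then \eqref{eq:A1} in $\eta$, which gives $Cx^{-1}z^{-1/2}\|g\|$. Integration in $z$ yields $Cx^{-1/2}\|g\|$. All these bounds scale with $\|w\|_{C^1}$ where $w$ appears, so \eqref{eq:A3} follows.

\emph{Step 3: the higher iterates.} Apply \eqref{eq:A3} with $w=\sigma(x,y,\cdot)$ and $w=\theta(x,\cdot)$. This shows that the sources $S,\Theta$ formed from $(u^{(1)},v^{(1)})$ are bounded by $CE(t,x)$. Suppose that the sources formed from $(u^{(j)},v^{(j)})$ are bounded by $A_jx^{j-1}E(t,x)$ at all points. At the points $(t',z)$ occurring in \eqref{eq:int},
\[
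E(t',z)\le|g(t'+\phi(z))|+z^{-1/2}\|g\|.
\]
On a $v$-characteristic, $t'+\phi(z)=t+\phi(x)$. On a $u$-characteristic, $t'+\phi(z)$ has $z$-derivative at least $c$, so
\[
\int_0^xz^{j-1}|g(t'+\phi(z))|\,dz\le Cj^{-1/2}x^{j-1/2}\|g\|.
\]
Also $\int_0^xz^{j-3/2}dz=x^{j-1/2}/(j-\frac12)$. Hence, pointwise,
\[
|u^{(j+1)}|+|v^{(j+1)}|\le CA_jj^{-1/2}x^jE(t,x),
\]
and we may take $A_{j+1}=CA_jj^{-1/2}$. The series $\sum_jC^j(j!)^{-1/2}$ converges, which proves the lemma.\qed

\section{Proof of Lemma~\ref{lem:inv}}\label{app:inv}

Use $r=\tau(x,0)\in[0,T_u]$ in place of $x$, and let $\rho(r,y)=\tau(x,y)/r$. This function is smooth and positive up to $r=0$, with
\[
\rho(r,0)=1,\qquad\rho_y\le-c,\qquad\rho_0(y):=\rho(0,y)=\frac{\lambda(0,0)}{\lambda(0,y)}.
\]
Write $\beta(r)=\|b\|_{L^2(0,r)}$, so that $\beta(r)\le\Gamma(x)$.

\emph{Step 1: freezing the coefficients.} For smooth $a$,
\begin{equation}\label{eq:B1}
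\int_0^1a(r,y)\,b(r\rho(r,y))\,dy=\int_0^1a(0,y)\,b(r\rho_0(y))\,dy+\mathcal O(\beta(r)).
\end{equation}
Indeed, substitute $s=\rho(r,y)$ on the left and $s=\rho_0(y)$ on the right. Each side becomes the integral of $b(rs)$ against a bounded density on a subinterval of $(0,1]$. The densities differ by $\mathcal O(r)$ on the common part of these intervals, and the remaining part has length $\mathcal O(r)$. So their difference has $L^2$ norm $\mathcal O(r^{1/2})$, while $\|b(r\,\cdot)\|_{L^2(0,1)}=r^{-1/2}\beta(r)$.

\emph{Step 2: the weight $w_0$.} We have $\rho_yf(-r\rho)=\partial_y[\rho\,b(r\rho)]$ and $w_0(1)=0$. Integration by parts therefore gives
\[
P_{w_0}=c_0(r)\,b(r)-\int_0^1\partial_y\left(\frac{w_0q}{\rho_y}\right)\rho\,b(r\rho)\,dy,\qquad c_0(r)=-\frac{w_0(0)q(0)}{\rho_y(r,0)},
\]
where $|c_0|\ge c$. By \eqref{eq:B1},
\begin{equation}\label{eq:B2}
\frac{P_{w_0}}{c_0(r)}=(\mathcal C_0b)(r)+\mathcal O(\beta(r)),\qquad(\mathcal C_0b)(r)=b(r)+\int_0^1a_0(y)\,b(r\rho_0(y))\,dy,
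\end{equation}
with $a_0=-c_0(0)^{-1}\rho_0\,(w_0q/\rho_0')'$. Reversing the integration by parts shows that
\[
\mathcal C_0r^p=c_0(0)^{-1}(p+1)\lambda(0,0)^pM_{w_0}(p)\,r^p.
\]

\emph{Step 3: the other weights.} Since $dr=dx/\lambda(x,0)$ and $\partial_x[\tau\,b(\tau)]=f(-\tau)/\lambda(x,y)$, an integration by parts in $x$ gives
\[
\frac1r\int_0^rP_{w_j}\,dr'=\int_0^1w_jq\,\frac{\lambda(x,y)}{\lambda(x,0)}\,\rho\,b(r\rho)\,dy+\mathcal O\big(\|b\|_{L^1(0,r)}\big).
\]
At $r=0$, the factor $\rho\,\lambda(x,y)/\lambda(x,0)$ equals one. By \eqref{eq:B1}, for $j\ge1$,
\begin{equation}\label{eq:B3}
\frac1r\int_0^rP_{w_j}\,dr'=(\mathcal C_jb)(r)+\mathcal O(\beta(r)),\qquad(\mathcal C_jb)(r)=\int_0^1w_jq\,b(r\rho_0(y))\,dy,
\end{equation}
and $\mathcal C_jr^p=\lambda(0,0)^pM_{w_j}(p)\,r^p$.

\emph{Step 4: inversion.} After the substitution $\rho_0(y)=e^{-t}$, each $\mathcal C_j$ belongs to the commutative Banach algebra of operators
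\[
b\mapsto\alpha b(r)+\int_0^\infty a(t)\,b(re^{-t})\,dt,\qquad\text{with norm }|\alpha|+\int_0^\infty|a(t)|e^{t/2}\,dt.
\]
This norm bounds the operator norm on $L^2(0,r_1)$ for every $r_1>0$. The algebra is isomorphic to the convolution algebra $\mathbb C\delta_0+L^1(0,\infty)$. Its characters are therefore the symbols $\alpha+\int_0^\infty a(t)e^{-pt}dt$ evaluated at the points of $\operatorname{Re}p\ge-\frac12$, together with the value $\alpha$ at infinity \cite{GRS}.

The symbol of $\mathcal C_j$ is the factor by which it multiplies $r^p$. By hypothesis, these symbols have no common zero in the half-plane, and that of $\mathcal C_0$ equals one at infinity. So no maximal ideal contains all the $\mathcal C_j$, and there are elements $\mathcal D_j$ of the algebra with $\sum_j\mathcal D_j\mathcal C_j=I$. Consequently
\[
\|b\|_{L^2(0,r_1)}\le C\sum_{j=0}^L\|\mathcal C_jb\|_{L^2(0,r_1)},
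\]
with $C$ independent of $r_1$. Take $r_1=\tau(X,0)$, insert \eqref{eq:B2} and \eqref{eq:B3}, and apply Hardy's inequality to the averages in \eqref{eq:B3}. Since $dr/dx$ is bounded above and below by positive constants, the lemma follows.\qed

\end{document}
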